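# Solving Zero-Sum Games with a Value-Sensitive Number of Matrix-Vector Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many products with a payoff matrix $A$ and its transpose are needed to find an $\epsilon$-approximate Nash equilibrium of a zero-sum game. For entries in $[0,1]$, Karmarkar, O'Carroll, and Sidford showed that $\tilde O(\epsilon^{-8/9})$ products suffice, and later that $\tilde O(\epsilon^{-2/3})$ do. We give a deterministic algorithm that uses
$$\tilde O\big(1+\min\{v^{1/3}\epsilon^{-2/3},\ v/\epsilon\}\big)$$
products, where $v\le 1$ is the unknown value of the game. For every scale $v\le 1/2$ we prove that this is optimal among deterministic algorithms, up to logarithmic factors. The bound $\tilde O(1+v/\epsilon)$ requires no upper bound on the entries. It yields a $(1+\delta)$-approximation algorithm for packing and covering linear programs with $\tilde O(\delta^{-1})$ iterations, whatever the width. The best earlier bound of this kind that we know of is $\tilde O(\delta^{-2})$.

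## 1 Introduction

This paper concerns the zero-sum game
$$v:=\min_{x\in\Delta^n}\max_{y\in\Delta^m}y^\top Ax,\tag{1}$$
where $\Delta^k$ is the probability simplex in $\mathbb R^k$ and $v$ is called the *value*. The matrix $A\in\mathbb R^{m\times n}$ is hidden, and an algorithm learns about it by requesting products $Ax$ and $A^\top y$. The goal is to find strategies within $\epsilon$ of equilibrium after few requests.

For bounded entries, mirror prox [Nem04] and smoothing [Nes05] need $\tilde O(\epsilon^{-1})$ queries. (Tildes suppress polylogarithmic factors in the dimensions and the accuracy.) Karmarkar, O'Carroll, and Sidford improved this to $\tilde O(\epsilon^{-8/9})$ [KOS25] and then to $\tilde O(\epsilon^{-2/3})$ [KOS26]. In the worst case the exponent $2/3$ is optimal, for deterministic algorithms [KS24] and for randomized ones [WF26].

These bounds measure a game only by the range of its entries. That measure is crude when the value lies near one end of the range, as in a win-lose game that one player rarely wins. Packing and covering linear programs are the main example. They are the games with $A\ge0$, the desired error is $\epsilon=\delta v$, and the *width* $\rho=\max_{ij}A_{ij}/v$ can be arbitrarily large. Here [KOS26] needs $\tilde O((\rho/\delta)^{2/3})$ queries, while width-independent solvers need $\tilde O(\delta^{-2})$ [MRWZ16]. This leads us to ask:

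> *How does the query complexity of a zero-sum game depend on its value?*

We answer this question for deterministic algorithms, up to logarithmic factors. Both bounds above can be improved: the exponent of $\rho$ in the first, and the exponent of $1/\delta$ in the second, are halved.

### 1.1 Our results

We use the solution concept and the oracle of [KOS25].

**Definition 1.1 ($\epsilon$-solution).** A pair $(x,y)\in\Delta^n\times\Delta^m$ is an *$\epsilon$-solution* if
$$\mathrm{gap}(x,y):=\max_i(Ax)_i-\min_j(A^\top y)_j\le\epsilon.$$

**Definition 1.2 (Matrix-vector query).** A *query* at $(x,y)\in\mathbb R^n\times\mathbb R^m$ reveals $Ax$ and $A^\top y$.

**Zero-sum games.** Our main result is the following.

**Theorem 1.3.** *Suppose the entries of $A$ lie in a known interval $[\alpha,\beta]$, one of whose endpoints may be infinite. Let $D=\beta-\alpha$ and $s=\min\{v-\alpha,\beta-v\}$. A deterministic algorithm, which is not told $v$, finds an $\epsilon$-solution with*
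$$O\Big(\big(1+\min\{(sD)^{1/3}\epsilon^{-2/3},\ s/\epsilon\}\big)\log^{5/2}(mn)\Big)$$
*queries.*

For entries in $[-1,1]$ we have $sD\le2$, so Theorem 1.3 implies the zero-sum theorems of [KOS25] and [KOS26]. When $s=\Theta(D)$ it has the same exponent as [KOS26], as the known lower bounds require. It is polynomially better whenever $s/D$ is polynomially small. For example, with entries in $[0,1]$ and $v=\epsilon^{2/3}$, the cost drops from $\tilde O(\epsilon^{-2/3})$ to $\tilde O(\epsilon^{-1/3})$.

**Nonnegative games and packing/covering programs.** We derive Theorem 1.3 from a relative-error statement.

**Theorem 1.4.** *Let $A\ge0$ have value $v>0$ and entries at most a known $D\in(0,\infty]$. For $\delta\in(0,1]$, a deterministic algorithm finds a $\delta v$-solution with*
$$O\big(\min\{(D/v)^{1/3}\delta^{-2/3},\ \delta^{-1}\}\log^{5/2}(mn)\big)$$
*queries.*

For $\delta\le 1/2$, a $\delta v$-solution can be rescaled into $(1+O(\delta))$-approximate solutions of both programs in
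$$\max\{\mathbf 1^\top x: Ax\le\mathbf 1,\ x\ge0\}=\min\{\mathbf 1^\top y:A^\top y\ge\mathbf 1,\ y\ge0\}=1/v.\tag{2}$$
The method behind the $\delta^{-1}$ bound uses only products and coordinatewise updates. With unit-cost real arithmetic and exponentials, it solves (2) deterministically in $\tilde O((\mathrm{nnz}(A)+m+n)/\delta)$ work and $\tilde O(1/\delta)$ parallel depth.

**Lower bound.** Both terms of the minimum are needed.

**Theorem 1.5.** *There are constants $c,T_0>0$ such that the following holds for all $\rho\ge2$ and $T\ge T_0$, with $m=n=(T+1)^3$. For every deterministic algorithm making $T$ queries, there is a matrix with entries in $[1/2,\rho]$ and value in $[1/2,1]$ on which its output has gap at least*
$$c\min\Big\{\frac{\sqrt\rho}{(T\log T)^{3/2}},\ \frac1{T\log^2T}\Big\}.$$

Thus relative error $\delta$ requires $\tilde\Omega(\min\{\rho^{1/3}\delta^{-2/3},\delta^{-1}\})$ queries. After rescaling, Theorem 1.3 is optimal up to logarithmic factors at every scale of $s$, $D$, and $\epsilon$, once the dimension is polynomially large.

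| Method | Queries at width $\rho$ and relative error $\delta$, up to logarithms |
|---|---|
| Mirror prox [Nem04], smoothing [Nes05] | $\rho/\delta$ |
| [KOS25] | $(\rho/\delta)^{8/9}$ |
| [KOS26] | $(\rho/\delta)^{2/3}$ |
| [MRWZ16] | $\delta^{-2}$ |
| This paper, upper and lower bound | $\min\{\rho^{1/3}\delta^{-2/3},\ \delta^{-1}\}$ |

### 1.2 Additional related work

**Width-independent solvers.** Luby and Nisan [LN93] solved (2) in $\tilde O(\delta^{-4})$ iterations. This was reduced to $\tilde O(\delta^{-3})$ [AO15a] and then to $\tilde O(\delta^{-2})$ [MRWZ16].

**Accelerated solvers.** Randomized coordinate methods solve (2) in $\tilde O(\mathrm{nnz}(A)/\delta)$ sequential time [AO15b, WRM16], but they access individual rows or columns. The full-gradient methods with $1/\delta$ dependence that we know of pay a polynomial factor in the dimension [Nes08] or in a width parameter [She17, BSW19].

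### 1.3 Directions for future work

Theorem 1.5 covers deterministic algorithms only, and the randomized complexity at large width remains open. Our bound $\rho^{1/3}\delta^{-2/3}$ counts queries, and we do not optimize the computation between them. We also do not know whether $\tilde O(1/\delta)$ queries suffice for programs that mix packing and covering constraints.

### 1.4 Overview of approach

**Mirror prox without normalization.** We work with the Lagrangian of (2) and the entropy on the nonnegative orthant. In continuous time the dynamics are the Lotka–Volterra equations
$$\dot x_j=x_j\big(1-(A^\top y)_j\big),\qquad \dot y_i=y_i\big((Ax)_i-1\big).$$
Call $Ax$ and $A^\top y$ the *loads*. Since $A\ge0$, a row load grows at exponential rate at most one. A large row load must therefore have been large for a while, and during that time $y_i$ grew rapidly. We confine $y_i$ to a polynomial range, so row loads stay logarithmic.

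The same reasoning then shows that a column with a very large load has negligible $x_j$. Together these facts bound the spectral norm of $\mathrm{diag}(y)^{1/2}A\,\mathrm{diag}(x)^{1/2}$ by a polylogarithm, whatever the width. Mirror prox needs smoothness only along its trajectory [CST21], so it runs with step size $\tilde\Omega(1)$.

Earlier solvers for (2) also keep loads bounded, using penalties of steepness about $1/\delta$ [LN93, AO15a]. The bound on the local norm in terms of loads is the Schur test, and a similar estimate appears in [She17].

**Long steps from a model.** To take steps of size $\eta\gg1$, we follow [KOS25]: we learn a model of $A$ in a local Frobenius norm and limit the movement in each step. In our setting the squared local Frobenius norm is $\tilde O(\rho)$ rather than $\rho^2$. This suggests a cost of $\tilde O(\rho\eta^2+1/(\eta\delta))$, which is $\tilde O(\rho^{1/3}\delta^{-2/3})$ for the best $\eta$.

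**Amortizing over changing norms.** The local norm changes along the trajectory. We therefore charge all learning to the single quantity $\rho\sum_{ij}A_{ij}\max_t y^t_ix^t_j$. We bound it by dyadic chaining, as in the Rademacher–Menshov inequality.

Chaining requires control of the movement on every time scale. The prox multi-point method of [KOS26] serves a similar purpose. We instead use Krasnoselskii–Mann averaging: after each dyadic block of steps, we retreat slightly toward the start of the block.

**Lower bound.** We use the chain of rank-one matrices of Kornowski and Shamir [KS24], with sparse vectors in place of their Gaussian vectors. The resulting entries can be far above the value but not far below it.

**Paper organization.** Section 2 fixes notation. Section 3 proves the width-independent bound. Section 4 analyzes one long step, and Section 5 combines these steps to prove Theorems 1.3 and 1.4. Section 6 proves Theorem 1.5. Two routine lemmas are proved in Appendix A.

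## 2 Preliminaries

**General notation.** We assume $m,n\ge2$. Logarithms are natural. Inequalities, products, powers, and positive parts of vectors are coordinatewise, and a scalar added to a vector is added to each coordinate. We write $z=(z_{\mathsf x},z_{\mathsf y})\in\mathbb R^n\times\mathbb R^m$. For $z>0$, $u\ge0$, and $B\in\mathbb R^{m\times n}$, let
$$V_z(u)=\sum_k\Big(u_k\log\frac{u_k}{z_k}-u_k+z_k\Big),\qquad h(z,u)=\|\sqrt z-\sqrt u\|_2,$$
$$(B)_z=\mathrm{diag}(z_{\mathsf y})^{1/2}B\,\mathrm{diag}(z_{\mathsf x})^{1/2}.$$
Applying $\log t\le t-1$ at $t=\sqrt{z_k/u_k}$ gives $V_z(u)\ge h(z,u)^2$.

**Problem setup.** From here through Section 5.2 we assume that $A\ge0$ and $P:=1/v\in[1,m]$. For $\delta\in(0,1]$, set
$$\nu=\frac{\delta}{10mn}\le\frac1{40},\qquad \ell=\log\frac1\nu>3,\qquad \mathcal Z=[0,2m]^n\times[\nu,\nu^{-2}]^m.$$
One query gives the column sums $c=A^\top\mathbf 1$. Both algorithms start at
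$$z^0=(\nu^2e^{-\nu c},\ \nu\mathbf 1)\in\mathcal Z.$$
This point satisfies $(Az^0_{\mathsf x})_i\le\nu\sum_j\nu c_je^{-\nu c_j}\le1$ for all $i$.

The Lagrangian of (2) and its gradient mapping are
$$\mathcal L_A(x,y)=\mathbf 1^\top x+\mathbf 1^\top y-y^\top Ax,\qquad g(z)=(A^\top z_{\mathsf y}-1,\ 1-Az_{\mathsf x}).$$
They satisfy $\langle g(w),w-u\rangle=\mathcal L_A(u_{\mathsf x},w_{\mathsf y})-\mathcal L_A(w_{\mathsf x},u_{\mathsf y})$. Let $x^\star,y^\star$ be optimal in (2), and put $u^\star=(x^\star,y^\star+\nu\mathbf 1)$. By feasibility, for all $x,y\ge0$,
$$\mathcal L_A(u^\star_{\mathsf x},y)\ge P,\qquad \mathcal L_A(x,u^\star_{\mathsf y})\le P+m\nu.\tag{3}$$

**Proximal mappings.** Our steps take estimates of the loads as input.

**Definition 2.1 (Proximal step).** Let $z=(x,y)\in\mathcal Z$ be positive, and let $\eta\ge0$, $a\in\mathbb R^m_{\ge0}$, and $b\in\mathbb R^n_{\ge0}$. We define $\mathrm{prox}^\eta_z(a,b)$ by clipping each coordinate of
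$$\big(xe^{\eta(1-b)},\ ye^{\eta(a-1)}\big)$$
to its interval in $\mathcal Z$.

The result is positive, and it minimizes $\eta\langle(b-1,1-a),u\rangle+V_z(u)$ over $u\in\mathcal Z$. Clipping is monotone and is $1$-Lipschitz on a logarithmic scale.

**Regret.** The next lemma is the usual mirror prox inequality, stated in local norms.

**Lemma 2.2.** *Let $w=\mathrm{prox}^\eta_z(a,b)$ and $z'=\mathrm{prox}^\eta_z(Aw_{\mathsf x},A^\top w_{\mathsf y})$. Suppose that $z,w,z'\le\hat z$ and that a matrix $E$ satisfies*
$$Aw_{\mathsf x}-a=E(w_{\mathsf x}-z_{\mathsf x}),\qquad A^\top w_{\mathsf y}-b=E^\top(w_{\mathsf y}-z_{\mathsf y}).$$
*Then for all $u\in\mathcal Z$,*
$$\eta\langle g(w),w-u\rangle\le V_z(u)-V_{z'}(u)-\big(1-4\eta^2\|(E)_{\hat z}\|_2^2\big)h(z,w)^2.$$

Call $u\in\mathcal Z$ a *test point* if $\|u\|_1\le4P$ and $\nu\langle c,u_{\mathsf x}\rangle\le2P$. The point $u^\star$ is a test point, since $\langle c,x^\star\rangle=\mathbf 1^\top Ax^\star\le m$.

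**Lemma 2.3.** *Every test point satisfies $V_{z^0}(u)\le13\ell P$. Moreover, suppose that points $w^t\in\mathcal Z$ and weights $\eta_t>0$ satisfy*
$$\sum_t\eta_t\langle g(w^t),w^t-u\rangle\le\frac{\delta P}{10}\sum_t\eta_t$$
*for all test points $u$. Then scaling the two blocks of $\sum_t\eta_tw^t$ to probability vectors gives a $\delta v$-solution.*

## 3 Warmup: a width-independent algorithm

In Section 3.1 we describe a set that the iterates never leave and on which the game is smooth. In Section 3.2 we run mirror prox inside it.

### 3.1 Balanced points

**Definition 3.1 (Balanced point).** A positive point $z=(x,y)\in\mathcal Z$ is *balanced* if, for all $i$ and $j$,
$$(Ax)_i\le16+8\log(y_i/\nu),\tag{4}$$
$$(A^\top y)_j\le16+480\,\ell\log(2m/x_j).\tag{5}$$
Column $j$ is *heavy at $z$* if $(A^\top y)_j>K:=10^4\ell^2$, and *light* otherwise.

A step of any size preserves balance, as long as it does not badly underestimate the loads at its destination.

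**Lemma 3.2 (Invariance).**

1. *The point $z^0$ is balanced.*
2. *If $z,z'$ are balanced and $\gamma\in[0,1]$, then $z^\gamma(z')^{1-\gamma}$ is balanced.*
3. *Let $z=(x,y)$ be balanced and $(x',y')=\mathrm{prox}_z^\eta(a,b)$. Then $(x',y')$ is balanced provided that*
$$a\le60\ell,\qquad Ax'\le4a+4,\qquad A^\top y'\le4b+4.\tag{6}$$

*Proof.* At $z^0$ the row loads are at most one, and column $j$ has load $\nu c_j\le\log(2m/x^0_j)$. This proves the first claim.

For the second claim, use logarithmic coordinates. The left sides of (4) and (5) are then convex, the right sides are affine, and $\mathcal Z$ remains a box.

For the third claim we first verify (5). Let $b'=(A^\top y')_j$. We may assume $b'>16$, and then (6) gives $b_j-1\ge b'/4-2\ge b'/8$. So $x_j$ decreases without being clipped, and $\log(x_j/x'_j)\ge\eta b'/8$. Since $y'\le e^{60\ell\eta}y$,
$$b'-(A^\top y)_j\le(1-e^{-60\ell\eta})b'\le60\ell\eta b'\le480\ell\log(x_j/x_j').$$
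Adding (5) at $z$ gives (5) at the new point.

It remains to verify (4). Let $a'=(Ax')_i$. Suppose first that $y'_i=\nu^{-2}$. By (5) at the new point and the inequality $t\log(2m/t)\le2m/e$,
$$\nu^{-2}a'\le\sum_jx'_j(A^\top y')_j\le2mn(16+480\ell/e)\le40\ell/\nu.$$
Thus $a'\le40\ell e^{-\ell}\le16$, and (4) holds.

We may now assume $y_i'<\nu^{-2}$ and $a'>16$. As before, $a_i-1\ge a'/8$, so $y_i$ increases without being clipped. Since $x'\le e^\eta x$,
$$a'-(Ax)_i\le\eta a'\le8\log(y'_i/y_i).$$
Adding (4) at $z$ finishes the proof. ∎

**Lemma 3.3 (Local smoothness).** *Let $z=(x,y)$ be balanced, let $b=A^\top y$, and let $H$ be the set of heavy columns. Then:*

1. *$Ax\le30\ell$.*
2. *$\sum_{j\in H}x_jb_j^2\le\nu$, and $\sum_{j\in H}A_{ij}x_j\le1$ for every $i$.*
3. *$\|(A)_z\|_2\le550\,\ell^{3/2}$.*

*Proof.* By (4), $Ax\le16+24\ell\le30\ell$.

By (5), $x_j\le3m\,e^{-b_j/(480\ell)}$. For $j\in H$ we have $e^{-b_j/(960\ell)}\le\nu^{10}$. We also have $b_j^2e^{-b_j/(960\ell)}\le(960\ell)^2$. Hence
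$$\sum_{j\in H}x_jb_j^2\le3mn\cdot960^2\ell^2\nu^{10}\le\nu,$$
where we used $3mn\le\nu^{-1}$, $960^2\le\nu^{-4}$, and $\ell^2\le\nu^{-1}$. Since $y\ge\nu$, we have $A_{ij}\le b_j/\nu$. This gives the rest of the second claim.

It also shows that the heavy columns of $(A)_z$ have squared Frobenius norm at most $\sum_{j\in H}x_jb_j^2/\nu\le1$. For the light columns and unit vectors $p,q$, Cauchy–Schwarz gives
$$\sum_{i,\,j\notin H}A_{ij}\sqrt{y_ix_j}\,p_iq_j\le\Big(\sum_i(Ax)_ip_i^2\Big)^{1/2}\Big(\sum_{j\notin H}b_jq_j^2\Big)^{1/2}\le\sqrt{30\ell K}.$$
Finally, $\sqrt{30\ell K}+1\le550\ell^{3/2}$. ∎

### 3.2 Mirror prox on the orthant

**Algorithm 1.** Let $\eta=1/(2200\,\ell^{3/2})$ and $T=\lceil130\ell/(\eta\delta)\rceil$. For $t=0,\dots,T-1$, compute
$$w^t=\mathrm{prox}^\eta_{z^t}(Az^t_{\mathsf x},A^\top z^t_{\mathsf y}),\qquad z^{t+1}=\mathrm{prox}^\eta_{z^t}(Aw^t_{\mathsf x},A^\top w^t_{\mathsf y}).$$
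Return the two blocks of $\sum_tw^t$, scaled to probability vectors.

**Theorem 3.4.** *Algorithm 1 returns a $\delta v$-solution after $O(\ell^{5/2}/\delta)$ queries.*

*Proof.* Suppose $z=z^t$ is balanced, and write $w=w^t$ and $z'=z^{t+1}$. Note that $e^{60\ell\eta}\le2$. Therefore $w_{\mathsf x},z'_{\mathsf x}\le2z_{\mathsf x}$. By Lemma 3.3 this gives $Aw_{\mathsf x}\le60\ell$, and hence $w_{\mathsf y},z'_{\mathsf y}\le2z_{\mathsf y}$.

We check the remaining conditions in (6) for the step to $z'$. Since $w_{\mathsf y}\ge e^{-\eta}z_{\mathsf y}$, we have $A^\top z'_{\mathsf y}\le4A^\top w_{\mathsf y}$. The same inequality shows that a column $j$ that is light at $z$ satisfies $(A^\top z_{\mathsf y}-A^\top w_{\mathsf y})_j\le\eta K$. For such a column,
$$(z'_{\mathsf x})_j\le e^{\eta^2K}(w_{\mathsf x})_j\le2(w_{\mathsf x})_j.$$
By Lemma 3.3, the heavy columns contribute at most $2$ to each entry of $Az'_{\mathsf x}$. Thus $Az'_{\mathsf x}\le2Aw_{\mathsf x}+2$. By Lemma 3.2 and induction, every $z^t$ is balanced.

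Now apply Lemma 2.2 with $E=A$ and $\hat z=2z$. Lemma 3.3 gives $2\eta\|(A)_{\hat z}\|_2\le1$. Summing over $t$, every test point satisfies
$$\sum_t\eta\langle g(w^t),w^t-u\rangle\le V_{z^0}(u)\le13\ell P\le\frac{\delta P}{10}\eta T.$$
Lemma 2.3 completes the proof. ∎

## 4 Long steps from a model of the matrix

In this section and in Sections 5.1 and 5.2, we assume in addition that
$$P\in[1,2],\qquad 0\le A_{ij}\le\rho,\qquad 1\le\rho\le1/\delta.$$
We use the parameters
$$\theta=10^{-5}\ell^{-2},\qquad \bar\eta=(\rho\delta\ell^4)^{-1/3},\qquad \sigma=\theta/\bar\eta\le1,\qquad r=\sigma/\sqrt\rho.$$
Here $\bar\eta$ is the largest step size, and $r$ limits the movement in one step.

The algorithm maintains a weight matrix $W$, initially zero, and we write $\|B\|_W^2=\sum_{ij}W_{ij}B_{ij}^2$. Let $\mathcal C$ be the set of matrices in $[0,\rho]^{m\times n}$ that agree with all query answers received so far. This set is compact and convex, and it contains $A$.

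**Algorithm 2: $\mathsf{Step}(z)$.**

1. Query $z$. Set $W\leftarrow\max\{W,z_{\mathsf y}z_{\mathsf x}^\top\}$ entrywise, and let $M$ minimize $\|M\|_W$ over $\mathcal C$.
2. For $\eta\ge0$, let $w(\eta)$ solve $w=\mathrm{prox}_z^\eta(Mw_{\mathsf x},M^\top w_{\mathsf y})$. Choose $\eta\in(0,\bar\eta]$ such that $h(z,w(\eta))\le r$, with equality if $\eta<\bar\eta$. Set $w=w(\eta)$.
3. Query $w$, and return $z'=\mathrm{prox}_z^\eta(Aw_{\mathsf x},A^\top w_{\mathsf y})$.

Line 2 uses no queries and is well defined. Indeed, its equation describes the saddle point on $\mathcal Z$ of
$$\eta\mathcal L_M(x,y)-V_{z_{\mathsf x}}(x)+V_{z_{\mathsf y}}(y).$$
This function is continuous, strictly concave in $x$, and strictly convex in $y$. So the saddle point is unique and continuous in $\eta$. Since $w(0)=z$, the intermediate value theorem provides a valid $\eta$.

For the analysis, let $M^+$ minimize $\|\cdot\|_W$ over $\mathcal C$ after the query in Line 3. Put
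$$d=\|M^+-M\|_W^2.$$
The next lemma shows that the error of a step is proportional to $d$.

**Lemma 4.1 (One step).** *If $z$ is balanced, then so is $z'$. Moreover, for all $u\in\mathcal Z$,*
$$\eta\langle g(w),w-u\rangle\le V_z(u)-V_{z'}(u)-\tfrac12h(z,w)^2+64\theta^2d/\rho.$$

*Proof.* Write $a=Az_{\mathsf x}$, $b=A^\top z_{\mathsf y}$, and $h=h(z,w)$. The matrices $A$, $M$, and $M^+$ all have loads $a,b$ at $z$.

*Balance.* For $B\in\{A,M\}$, the triangle inequality in a weighted Euclidean norm gives
$$\big|\sqrt{(Bw_{\mathsf x})_i}-\sqrt{a_i}\big|\le\sqrt\rho\,h\le\sigma,\qquad \big|\sqrt{(B^\top w_{\mathsf y})_j}-\sqrt{b_j}\big|\le\sigma.\tag{7}$$
In particular, $Aw_{\mathsf x}\le(\sqrt{30\ell}+1)^2\le60\ell$.

Consider any row, or any column that is light at $z$. By (7), its loads at $w$ under $A$ and under $M$ differ by at most $4\sigma(\sqrt K+1)$. Since $\eta\sigma\le\theta$ and $4\theta(\sqrt K+1)\le\log2$, we have $z'\le2w$ in that coordinate.

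For a heavy column, (7) gives $(A^\top w_{\mathsf y})_j\ge1$, so $z'\le z$ in that coordinate. By Lemma 3.3,
$$Az'_{\mathsf x}\le2Aw_{\mathsf x}+1,\qquad A^\top z'_{\mathsf y}\le2A^\top w_{\mathsf y}.$$
Lemma 3.2 now shows that $z'$ is balanced.

*Regret.* Let $\xi=(\sqrt w-\sqrt z)_+^2$. Then $\|\xi\|_1\le h^2$ and $w\le2(z+\xi)$. Hence $z,w,z'\le\hat z:=4(z+\xi)$.

Let $E=M^+-M$. This matrix satisfies the hypothesis of Lemma 2.2, because $M^+$ agrees with $A$ at $w$ and with $M$ at $z$. Its entries satisfy $E_{ij}^2\le\rho^2$ and $E_{ij}^2\le\rho(M+M^+)_{ij}$. Expanding $\hat z$ and using $z_{\mathsf y}z_{\mathsf x}^\top\le W$, we get
$$\tfrac1{16}\|(E)_{\hat z}\|_F^2\le d+2\rho\langle a,\xi_{\mathsf y}\rangle+2\rho\langle b,\xi_{\mathsf x}\rangle+\rho^2h^4.$$
If $(\xi_{\mathsf x})_j>0$, then coordinate $j$ grew in Line 2. So $(M^\top w_{\mathsf y})_j<1$, and (7) gives $b_j\le4$. We also have $a\le30\ell$ and $\rho h^2\le1$. The right side is therefore at most $d+61\rho\ell h^2$.

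Since $\eta^2h^2\le\theta^2/\rho$, it follows that
$$4\eta^2h^2\|(E)_{\hat z}\|_2^2\le64\theta^2d/\rho+3904\,\theta^2\ell h^2\le64\theta^2d/\rho+h^2/2.$$
Lemma 2.2 gives the claim. ∎

Number the calls to $\mathsf{Step}$ by $t=0,1,\dots$. Write $z^t,w^t,\eta_t,W^t,M_t,M_t^+,d_t$ for the quantities in call $t$.

**Lemma 4.2 (Total model change).** *For every $t$,*
$$\sum_{\tau\le t}d_\tau\le\rho\sum_{ij}A_{ij}W^t_{ij}.$$

*Proof.* The matrix $M_\tau$ has least norm in a convex set that contains $M_\tau^+$. Hence
$$d_\tau\le\|M_\tau^+\|_{W^\tau}^2-\|M_\tau\|_{W^\tau}^2.$$
The weights only grow and $\mathcal C$ only shrinks, so $\|M_\tau^+\|_{W^\tau}\le\|M_{\tau+1}\|_{W^{\tau+1}}$. The sum is therefore at most $\|M_t^+\|_{W^t}^2\le\|A\|_{W^t}^2$. Finally, $A_{ij}^2\le\rho A_{ij}$. ∎

## 5 Algorithms for zero-sum games

Section 5.1 gives the outer loop. Section 5.2 bounds the weights appearing in Lemma 4.2, and Section 5.3 proves the main theorems.

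### 5.1 A dyadic outer loop

Let $T=2^L$ be the least power of two such that
$$T\ge\frac{112\ell}{r^2}+\frac{280\ell}{\bar\eta\delta}.\tag{8}$$
Then $T=O(\ell^{7/3}\rho^{1/3}\delta^{-2/3})$. If $T>n$, we read $A$ with $n$ queries and solve the game exactly. So we assume $T\le n$, which gives $L+1\le2\ell$. Set $\gamma=1/(4\ell)$, so that $(1-\gamma)^{L+1}\ge1/2$.

**Algorithm 3: $\mathsf{Run}(k,z)$.**

1. If $k=0$, set $z'=\mathsf{Step}(z)$. Otherwise set $z'=\mathsf{Run}(k-1,\mathsf{Run}(k-1,z))$.
2. Return $\bar z=z^\gamma(z')^{1-\gamma}$.

We execute $\mathsf{Run}(L,z^0)$, which performs $T$ steps. We output the two blocks of $\sum_{t<T}\eta_tw^t$, scaled to probability vectors.

By Lemmas 3.2 and 4.1, the input and output of every call are balanced. For a call $I$ to $\mathsf{Run}$ with input $z$ and output $\bar z$, let $h_I=h(z,\bar z)$. For step $t$, let
$$h_t=h(z^t,w^t),\qquad e_t=64\theta^2d_t/\rho.$$

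**Lemma 5.1 (One call).** *Let $I$ be a call $\mathsf{Run}(k,z)$ with output $\bar z$. For all $u\in\mathcal Z$,*
$$V_{\bar z}(u)-V_z(u)\le(1-\gamma)^{k+1}\sum_{t\in I}\Big(e_t-\frac{h_t^2}2-\eta_t\langle g(w^t),w^t-u\rangle\Big)-\frac\gamma2\sum_{J\subseteq I}h_J^2.$$
*The first sum is over the steps inside $I$. The second is over the calls to $\mathsf{Run}$ inside $I$, including $I$ itself.*

*Proof.* Since $\log\bar z=\gamma\log z+(1-\gamma)\log z'$, the expression
$$\gamma V_z(u)+(1-\gamma)V_{z'}(u)-V_{\bar z}(u)$$
does not depend on $u$. At $u=\bar z$ it is at least $\gamma h_I^2$. Hence
$$V_{\bar z}(u)-V_z(u)\le(1-\gamma)\big(V_{z'}(u)-V_z(u)\big)-\gamma h_I^2.$$
Unroll the recursion and apply Lemma 4.1 to each step. Every step receives the coefficient $(1-\gamma)^{k+1}$. A call $J$ at level $k'$ contributes $-\gamma(1-\gamma)^{k-k'}h_J^2\le-\gamma h_J^2/2$. ∎

### 5.2 Movement bounds and amortization

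We first bound how much weight a single call can add.

**Lemma 5.2.** *If $z=(x,y)$ and $\bar z=(\bar x,\bar y)$ are balanced, then*
$$\sum_{ij}A_{ij}\big(\sqrt{\bar y_i\bar x_j}-\sqrt{y_ix_j}\big)_+^2\le2Kh(z,\bar z)^2+2\nu.$$

*Proof.* Write the difference as $\sqrt{\bar y_i}(\sqrt{\bar x_j}-\sqrt{x_j})+\sqrt{x_j}(\sqrt{\bar y_i}-\sqrt{y_i})$. The left side is then at most
$$2\sum_j(A^\top\bar y)_j\big(\sqrt{\bar x_j}-\sqrt{x_j}\big)_+^2+2\sum_i(Ax)_i\big(\sqrt{\bar y_i}-\sqrt{y_i}\big)^2.$$
All row loads here are at most $K$, and so are the loads of the columns that are light at $\bar z$. For the heavy columns, use $(\sqrt{\bar x_j}-\sqrt{x_j})_+^2\le\bar x_j$ and Lemma 3.3. ∎

Small total error implies small movement, and small movement implies small total error. An induction over the steps gives both.

**Lemma 5.3 (Amortization).** *We have $\sum_{t<T}e_t\le\ell$ and $\sum_{t<T}h_t^2\le112\ell$.*

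*Proof.* We prove that $\sum_{\tau<t}e_\tau\le\ell$ by induction on $t\le T$. The case $t=0$ is trivial. Assume the claim for $t$, and let $\mathcal I_t$ be the set of calls to $\mathsf{Run}$ all of whose steps have index less than $t$.

The maximal calls in $\mathcal I_t$ correspond to the nonzero binary digits of $t$. They partition the first $t$ steps, and each starts at the output of the previous one. Sum Lemma 5.1 over these calls with $u=u^\star$. We have $V_{z^0}(u^\star)\le26\ell$. By (3), each inner product is at least $-m\nu$, and $T\bar\eta m\nu\le nm\nu/\delta\le1$. Therefore
$$\frac14\sum_{\tau<t}h_\tau^2+\frac1{8\ell}\sum_{I\in\mathcal I_t}h_I^2\le26\ell+\ell+1\le28\ell.\tag{9}$$

Now suppose $t<T$. For a call $I$ with input $(x,y)$ and output $(\bar x,\bar y)$, define
$$G^I_{ij}=\big(\sqrt{\bar y_i\bar x_j}-\sqrt{y_ix_j}\big)_+^2.$$
Each $z^\tau$ with $\tau\le t$ is reached from $z^0$ by at most $L$ consecutive calls in $\mathcal I_t$. Telescoping the square roots and applying Cauchy–Schwarz gives, entrywise,
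$$W^t=\max_{\tau\le t}z^\tau_{\mathsf y}(z^\tau_{\mathsf x})^\top\le(L+1)\Big(z^0_{\mathsf y}(z^0_{\mathsf x})^\top+\sum_{I\in\mathcal I_t}G^I\Big).$$
We have $(z^0_{\mathsf y})^\top Az^0_{\mathsf x}\le m\nu\le1$ and $2\nu|\mathcal I_t|\le4n\nu\le1$. So Lemma 5.2 and (9) yield
$$\sum_{ij}A_{ij}W^t_{ij}\le2\ell\,(2+448K\ell^2)\le10^7\ell^5.$$
By Lemma 4.2, $\sum_{\tau\le t}e_\tau\le64\cdot10^7\theta^2\ell^5\le\ell$. This closes the induction. The second claim follows from (9) at $t=T$. ∎

**Theorem 5.4.** *Under the assumptions of Section 4, the algorithm returns a $\delta v$-solution after $O(\ell^{7/3}\rho^{1/3}\delta^{-2/3})$ queries.*

*Proof.* Each step makes two queries. Apply Lemma 5.1 to the top call and use Lemma 5.3. For every test point $u$,
$$\sum_{t<T}\eta_t\langle g(w^t),w^t-u\rangle\le2V_{z^0}(u)+\ell\le28\ell P.$$
A step with $\eta_t<\bar\eta$ has $h_t=r$, so there are at most $112\ell/r^2$ such steps. By (8), $\sum_t\eta_t\ge280\ell/\delta$. Lemma 2.3 now applies. ∎

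### 5.3 Putting it all together

*Proof of Theorem 1.4.* If $\delta\le n^{-2}$, the claimed budget allows us to read all of $A$. Otherwise $\ell=O(\log(mn))$.

Query the column sums, and let $c_{\min}$ be the smallest one. Playing the corresponding column shows $v\le c_{\min}$. Playing the uniform row strategy shows $v\ge c_{\min}/m$. So $A/c_{\min}$ satisfies the assumptions of Section 2, and Theorem 3.4 gives the bound $O(\ell^{5/2}/\delta)$.

Run that algorithm once with relative error $1$, and let $x$ be the resulting strategy. One more query gives $\hat v=\max_i(Ax)_i\in[v,2v]$. The matrix $A/\hat v$ has value in $[1/2,1]$ and entries at most $\rho=D/\hat v\ge1$.

If $\rho\le1/\delta$, apply Theorem 5.4. Otherwise apply Theorem 3.4. In each case the cost is $O(\ell^{5/2}\min\{\rho^{1/3}\delta^{-2/3},\delta^{-1}\})$, and $\rho\le D/v$. ∎

*Proof of Theorem 1.3.* Consider the matrices $A-\alpha\mathbf 1\mathbf 1^\top$ and $\beta\mathbf 1\mathbf 1^\top-A^\top$, omitting one if its endpoint is infinite. They are nonnegative, with values $v-\alpha$ and $\beta-v$. A query to either costs one query to $A$. Both have the same gap function as $A$, with the players exchanged in the second.

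If either matrix has a zero column sum, that column together with any opposing strategy is an exact solution. Otherwise both values are positive, and we estimate them within a factor of two as above.

Select the matrix with the smaller estimate $\hat s$. Its value lies in $[s,\hat s]$, and $\hat s\le2s$. Applying Theorem 1.4 to it with $\delta=\min\{1,\epsilon/\hat s\}$ gives an $\epsilon$-solution within the stated budget. ∎

## 6 A matching lower bound

We now prove Theorem 1.5. Set
$$N=T+1,\qquad n=N^3,\qquad \lambda=3\log n,$$
$$p=\max\Big\{\sqrt{\frac{\lambda}{\rho N}},\ \frac\lambda N\Big\},\qquad \kappa=\frac16\sqrt{\frac p{N\lambda}}.$$
Then $Np\ge\lambda$ and $Np^2\ge\lambda/\rho$. For large $T$ we also have $p\le1/2$, $\kappa\le1$, and $q:=p(1-p)n\ge N^2$.

### 6.1 The adversary

**Lemma 6.1 (Sparse orthogonal vectors).** *Given at most $2N$ vectors in $\mathbb R^n$, one of which is $\mathbf 1$, there is a finitely supported random vector $\phi\in[-p,1-p]^n$ that is orthogonal to all of them and satisfies*
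$$\mathbb E\phi=0,\qquad q-N/2\le\|\phi\|_2^2\le q.$$

*Proof.* The points of $[-p,1-p]^n$ orthogonal to the given vectors form a polytope containing $0$. Write $0$ as a convex combination of vertices, and sample a vertex with those probabilities.

At a vertex, at most $2N$ coordinates of $\bar\phi:=\phi+p$ lie outside $\{0,1\}$. Since $\sum_j\bar\phi_j=pn$, we have $\|\phi\|_2^2=q-\sum_j\bar\phi_j(1-\bar\phi_j)$. The bounds follow. ∎

We may assume that the algorithm always makes exactly $T$ queries. Put $\psi_0=\kappa\mathbf 1$. On receiving query $(x^t,y^t)$, the adversary uses Lemma 6.1 to draw, in this order,
$$\phi_t\perp\mathbf 1,\phi_1,\dots,\phi_{t-1},x^1,\dots,x^t,\qquad \psi_t\perp\mathbf 1,\psi_1,\dots,\psi_{t-1},y^1,\dots,y^t.$$
It answers according to the matrix
$$A_t=\mathbf 1\mathbf 1^\top+\frac{C_t}{26Np^2},\qquad\text{where}\quad C_t=\sum_{k=1}^t(\psi_{k-1}+\psi_k)\phi_k^\top.$$
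When the algorithm outputs $(\hat x,\hat y)$, the adversary draws $\phi_N$ in the same way with $x^N=\hat x$, and sets $\psi_N=0$. The final matrix is $A=A_N$, and we write $C=C_N$.

For $k>t$ we have $\phi_k\perp x^t$ and $\psi_{k-1},\psi_k\perp y^t$. Hence all answers agree with $A$.

**Lemma 6.2.** *With positive probability, all entries of $A$ lie in $[1/2,\rho]$, and both*
$$x^\circ=\frac{\mathbf 1}n+\kappa\sum_{k=1}^{N}\frac{(-1)^k\phi_k}{\|\phi_k\|_2^2}\qquad\text{and}\qquad y^\circ=\frac{\mathbf 1}n+\kappa\sum_{k=1}^{N-1}\frac{(-1)^k\psi_k}{\|\psi_k\|_2^2}$$
*belong to $\Delta^n$.*

*Proof.* Consider an adapted sequence of at most $N$ variables $X_k\in[0,1]$, each with conditional mean $\mu$. For $|t|\le1$, the conditional expectation of $e^{t(X_k-\mu)}$ is at most $e^{t^2\mu}$. Thus, for fixed signs and $t\in(0,1]$,
$$\Pr\Big[\Big|\sum_k\pm(X_k-\mu)\Big|>tN\mu+\lambda/t\Big]\le2e^{-\lambda}=2n^{-3}.$$

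Write $\bar\phi_k=\phi_k+p$ for $1\le k\le N$, and $\bar\psi_k=\psi_k+p$ for $1\le k<N$. We apply this inequality in two ways:

- to each coordinate of these two sequences, with $\mu=p$ and $t\in\{1,\sqrt{\lambda/(Np)}\}$;
- to the sequences $\bar\psi_k(i)\bar\phi_k(j)$ and $\bar\psi_k(i)\bar\phi_{k+1}(j)$, with $\mu=p^2$ and $t=1$.

In the second case each term is a product of two consecutive draws, and different terms use different draws. A union bound over $O(n^2)$ events shows that, with positive probability, for all $i,j$:

1. $\sum_k\bar\phi_k(j)$ and $\sum_k\bar\psi_k(i)$ are at most $3Np$.
2. $\sum_k\bar\psi_k(i)\big(\bar\phi_k(j)+\bar\phi_{k+1}(j)\big)\le4Np^2+2\lambda$.
3. $|\sum_{k\ge1}(-1)^k\phi_k(j)|$ and $|\sum_{k\ge1}(-1)^k\psi_k(i)|$ are at most $2\sqrt{Np\lambda}$.

We have
$$C_{ij}=\kappa\phi_1(j)+\sum_{k=1}^{N-1}\psi_k(i)\big(\phi_k(j)+\phi_{k+1}(j)\big).$$
For $a,b\in[0,1]$, the product $(a-p)(b-p)$ lies between $-p(a+b)$ and $ab+p^2$. The first two items therefore give
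$$-13Np^2\le C_{ij}\le1+6Np^2+2\lambda\le(6+3\rho)Np^2.$$
Since $\rho\ge2$, this implies $A_{ij}\in[1/2,\rho]$.

By the third item and Lemma 6.1,
$$\Big|\sum_k\frac{(-1)^k\phi_k(j)}{\|\phi_k\|_2^2}\Big|\le\frac1q\Big(2\sqrt{Np\lambda}+\frac{N^2/2}{q-N/2}\Big)\le\frac{3\sqrt{Np\lambda}}q\le\frac1{\kappa n}.$$
Hence $x^\circ\ge0$. Its coordinates sum to one because each $\phi_k$ is orthogonal to $\mathbf 1$. The same argument applies to $y^\circ$. ∎

### 6.2 The gap of the output

*Proof of Theorem 1.5.* Fix an outcome as in Lemma 6.2. By orthogonality, $\langle\phi_k,x^\circ\rangle=(-1)^k\kappa$ for $1\le k\le N$, and $\langle\psi_k,y^\circ\rangle=(-1)^k\kappa$ for $0\le k<N$. The sums defining $Cx^\circ$ and $C^\top y^\circ$ therefore collapse to
$$Cx^\circ=-\kappa^2\mathbf 1,\qquad C^\top y^\circ=(-1)^{N-1}\kappa\phi_N.$$

The first identity gives $v\le1-\kappa^2/(26Np^2)$, and the entry bounds give $v\ge1/2$. Since $\phi_N\perp\hat x$, the second identity gives $\max_i(A\hat x)_i\ge(y^\circ)^\top A\hat x=1$. As $\min_j(A^\top\hat y)_j\le v$, we conclude that
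$$\mathrm{gap}(\hat x,\hat y)\ge\frac{\kappa^2}{26Np^2}=\frac1{936N^2p\lambda}=\frac1{936}\min\Big\{\frac{\sqrt\rho}{(N\lambda)^{3/2}},\ \frac1{N\lambda^2}\Big\}.$$
This is the claimed bound, since $N=T+1$ and $\lambda=9\log N$. ∎

## Appendix A: Omitted proofs from Section 2

*Proof of Lemma 2.2.* Let $\hat g=(b-1,1-a)$. The optimality conditions for the two proximal steps give
$$\eta\langle\hat g,w-z'\rangle\le V_z(z')-V_w(z')-V_z(w),$$
$$\eta\langle g(w),z'-u\rangle\le V_z(u)-V_{z'}(u)-V_z(z').$$
Put $h=h(z,w)$ and $h'=h(w,z')$. Adding the two inequalities yields
$$\eta\langle g(w),w-u\rangle\le V_z(u)-V_{z'}(u)-h^2-h'^2+\eta\langle g(w)-\hat g,w-z'\rangle.$$
The last inner product equals
$$(w_{\mathsf y}-z_{\mathsf y})^\top E(w_{\mathsf x}-z'_{\mathsf x})-(w_{\mathsf y}-z'_{\mathsf y})^\top E(w_{\mathsf x}-z_{\mathsf x}).$$
Coordinatewise, $|w-z|\le2\sqrt{\hat z}\,|\sqrt w-\sqrt z|$, and likewise for $w-z'$. By Cauchy–Schwarz, the inner product is at most $4\|(E)_{\hat z}\|_2\,hh'$. Finally,
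$$4\eta\|(E)_{\hat z}\|_2\,hh'-h'^2\le4\eta^2\|(E)_{\hat z}\|_2^2\,h^2.\qquad∎$$

*Proof of Lemma 2.3.* The coordinates of a test point are at most $4m\le1/\nu$. Hence
$$V_{z^0}(u)\le3\ell\|u\|_1+\nu\langle c,u_{\mathsf x}\rangle+\|z^0\|_1\le12\ell P+2P+1\le13\ell P.$$

Let $(\bar x,\bar y)$ be the weighted average of the points $w^t$. Since $\mathcal L_A$ is affine in each argument, the hypothesis says that
$$\mathcal L_A(u_{\mathsf x},\bar y)-\mathcal L_A(\bar x,u_{\mathsf y})\le\delta P/10$$
for every test point $u$. Put $\tau=\delta/5$, and note that $m\nu\le\delta P/10$.

Let $\mu=\max_i(A\bar x)_i$ be attained at $i$, and let $\mu'=\min_j(A^\top\bar y)_j$ be attained at $j$. By the definition of the value, $\|\bar x\|_1\le\mu P$ and $\|\bar y\|_1\ge\mu'P$. Below, $\mathbf e_i$ and $\mathbf e_j$ are standard basis vectors.

For $t\in\{0,2P\}$, use the test point $(x^\star,\nu\mathbf 1+t\mathbf e_i)$. By (3),
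$$\|\bar x\|_1+t(1-\mu)\ge(1-\tau)P.$$
The choice $t=0$ gives $\|\bar x\|_1\ge(1-\tau)P$. The choice $t=2P$ gives $\mu\le1+\tau$.

Next consider $(t\mathbf e_j,u^\star_{\mathsf y})$. This is a test point for $t=0$. If $\mu'<1$, it is also one for $t=2P$, because $\nu c_j\le\mu'$. In these cases (3) gives
$$\|\bar y\|_1+t(1-\mu')\le(1+\tau)P.$$
It follows that $\|\bar y\|_1\le(1+\tau)P$ and $\mu'\ge1-\tau$.

The normalized pair therefore has gap
$$\frac{\mu}{\|\bar x\|_1}-\frac{\mu'}{\|\bar y\|_1}\le v\Big(\frac{1+\tau}{1-\tau}-\frac{1-\tau}{1+\tau}\Big)=\frac{4\tau v}{1-\tau^2}\le\delta v.\qquad∎$$
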